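# Convex Geman–Reynolds Priors With Interacting Auxiliary Variables Gain at Most a Factor of Three Over Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper bounds what convex interacting line processes can contribute to image restoration. The image and its auxiliary variables are assumed to be drawn from a centered Gibbs law whose energy has Geman and Reynolds's half-quadratic form and is jointly convex. The cliques, the convex interaction, the temperature and the dimension are arbitrary. The data are any linear function of the image plus white Gaussian noise. Firstly, the mean square error of a fixed quadratic regularizer is at most three times that of any estimator, even one that is given the true auxiliary variables. Secondly, the constant three is optimal, and is already approached without interactions, in a one-dimensional deconvolution problem with vanishing noise. Thirdly, estimators that use the data alone improve on the Wiener filter by at most a factor of two. The key step is a dimension-free inequality between the mean precision matrix and the inverse covariance of the prior.**

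***Index Terms*—Brascamp–Lieb inequality, Gibbs–Markov models, half-quadratic criteria, line processes, lower bounds, Wiener filter.**

## I. INTRODUCTION

COMPOUND Gibbs–Markov models describe an image $x$ together with a line process that locates its edges [3], [4]. In Geman and Reynolds's *half-quadratic* (HQ) version [2], each squared difference of pixels is weighted by a continuous auxiliary variable. Idier [1] proved that, for a convex potential, this energy is jointly convex after a change of the auxiliary variables. He deduced that these variables may be coupled through any convex function without losing convexity.

The one coupling tested in [1, Sect. V] lowered the $l_1$ error of a deconvolution by less than 5%. Whether more elaborate convex interactions would give substantially better image models was left open. Other convex couplings have since been designed, in structured sparsity [5], [6] and in image restoration [7].

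We give a bound that holds for every convex interaction in the family of [1], under a probabilistic reading of the question: the image is drawn from the compound Gibbs law itself. Suppose that an oracle reveals the true line process, so that no edge remains to be detected. With binary line variables, this can reduce the error of linear restoration by an arbitrarily large factor. With a convex energy, we show that the factor is at most three, for every observation operator. Decoupled models already approach three, so interactions do not raise this ceiling. The result concerns errors averaged over the model, and says nothing about an individual test image.

The closest earlier results are of three kinds.

- Gribonval *et al.* [8] showed that linear estimation is competitive with sparse reconstruction for independent light-tailed coefficients, under strongly undersampled Gaussian measurements.
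- For isotropic log-concave priors, Guan's estimate [9] implies that the total error of optimal *denoising* is within a universal factor of the linear one. Log-concavity alone gives no such bound for general observation operators (Example 2).
- For centered Gaussian mixtures, Eskenazis and Gavalakis [10, Cor. 6 and (16)] place the Fisher information matrix between the inverse covariance and the mean precision. Our main inequality reverses this chain, up to the optimal factor, for the convex models of [1].

The proof uses the $L^2$ method of Hörmander [11], which underlies the variance inequality of Brascamp and Lieb [12]. The version needed here, for matrix-valued weights, is due to Cordero-Erausquin [13], following Raufi [14]. It requires a curvature condition, log-concavity in the sense of Nakano, of which few explicit examples are known. Our contribution is to establish this condition, with an optimal constant, for the weight attached to a convex Geman–Reynolds energy.

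Section II specifies the models. Section III states the matrix inequalities, and Section IV turns them into bounds on the restoration error. Section V shows that the factor three is optimal and that it fails for neighboring classes of priors. The longer proofs are in the appendices.

## II. Framework

### A. General Setting

Let $D\subset\mathbb R^L$ be open and convex, and let $v_1,\dots,v_M$ span $\mathbb R^N$. We consider the energy

$$G(x,d)=\frac12\sum_{c=1}^M\frac{(v_c^{\rm t}x)^2}{\eta_c(d)}+\Upsilon(d),\qquad x\in\mathbb R^N,\ d\in D, \tag{1}$$

under the hypotheses

$$\eta_c:D\to(0,\infty)\text{ is concave},\qquad \Upsilon:D\to\mathbb R\text{ is convex},\qquad \iint e^{-G}<\infty. \tag{2}$$

The law of $(x,d)$ with Lebesgue density proportional to $e^{-G}$ is called a *convex GR prior*. No locality, homogeneity or smoothness is assumed. Put

$$P(d)=\sum_c\frac{v_cv_c^{\rm t}}{\eta_c(d)},\qquad C(d)=P(d)^{-1}.$$

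Given $d$, the image is centered Gaussian with covariance $C(d)$. The density of $d$ is

$$\mu(d)\propto \det C(d)^{1/2}\,e^{-\Upsilon(d)}. \tag{3}$$

Since $G$ is convex, the law of $(x,d)$ has moments of all orders. The *covariance*, the *mean precision* and the *Fisher information* of the image are, respectively,

$$R=\mathbb E[C(d)],\qquad \bar P=\mathbb E[P(d)],\qquad F=\mathbb E[s(x)s(x)^{\rm t}],$$

where $s(x)=\mathbb E[P(d)x\,|\,x]$ is the negative gradient of the log-density of $x$. The finiteness of $\bar P$ and $F$ is part of Theorem 1. The symbol $\preceq$ denotes the positive semidefinite order.

### B. Convex Interacting Line Processes

Let $\phi$ be a convex potential that satisfies the hypotheses of [1, Lemma 2 and Th. 2], and let $\psi(b)=\sup_t(\phi(t)-bt^2)$. For image restoration, the offsets $w_c$ of [1] vanish, and the prior part of the interacting criterion [1, (26)] reads

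$$x^{\rm t}M_0x+\sum_c\psi^{-1}(d_c)(v_c^{\rm t}x)^2+\Upsilon(d). \tag{4}$$

The optional term $M_0\succeq0$ may serve to fix the mean level of the image.

By [1, Th. 2], $\psi^{-1}(d_c)t^2$ is convex in $(t,d_c)$. Hence

$$-1/\psi^{-1}(d_c)=\inf_t\left(\psi^{-1}(d_c)t^2-2t\right)$$

is convex in $d_c$. At temperature $T$, we may therefore take $\eta_c=T/(2\psi^{-1}(d_c))$ in (1). The matrix $M_0$ splits into rank-one terms, which act as further cliques with constant $\eta_c$.

Thus every normalizable Gibbs law with energy (4) is a convex GR prior. This covers the hyperbolic, Huber and $l_p$ ($1\le p<2$) potentials, with any convex interaction. The reference measure is Lebesgue measure in the convexifying variables $d$. Any other log-concave reference density can be absorbed in $\Upsilon$.

### C. Image Restoration

The data are $z=Hx+n$, where $H$ is any matrix and $n\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $(x,d)$. Let $Q=H^{\rm t}H/\sigma^2$. For a positive definite matrix $B$, quadratic regularization gives

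$$\hat x_B=\arg\min_x\left(\|z-Hx\|^2/\sigma^2+x^{\rm t}Bx\right)=(Q+B)^{-1}H^{\rm t}z/\sigma^2 .$$

The choice $B=R^{-1}$ is the Wiener filter.

An *estimator* is any measurable function of $z$. The posterior mean and the minimizers of HQ criteria are examples. An *oracle estimator* may also depend on the true value of $d$.

## III. Mean Precision and Fisher Information

### A. Main Inequalities

Every centered Gaussian mixture satisfies $R^{-1}\preceq F\preceq\bar P$ [10], and these matrices can be arbitrarily far apart. Under (2), they are comparable.

*Theorem 1:* Every convex GR prior satisfies

$$\bar P\preceq 3R^{-1}, \tag{5}$$

$$F\preceq 2R^{-1}. \tag{6}$$

*Proof:* See Appendix III. □

*Remark 1:* If $M=N$ and $\eta_c=d_c$, then $\bar P$ and $R$ are diagonal in the coordinates $v_c^{\rm t}x$. In that case, (5) reduces to a classical moment inequality for log-concave functions of one variable [15]. Image models have $M>N$; for instance, $M\approx2N$ for first differences on a grid. The determinant in (3) then couples all the auxiliary variables, and the matrices $C(d)$ cannot in general be diagonalized simultaneously.

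### B. Curvature of the Conditional Covariance

Theorem 1 rests on two lemmas. They are stated for a *smooth model*: $D$ is bounded with $C^\infty$ boundary, $\Upsilon$ and the $\eta_c$ are $C^\infty$ on $\bar D$, and $\eta_c>0$ on $\bar D$.

Write $\partial_j=\partial/\partial d_j$. Introduce the matrix weight $g=\mu C$ and the matrices $A_j=g^{-1}\partial_jg$. At a given point $d$, and for $w=(w_1,\dots,w_L)\in(\mathbb R^N)^L$, define

$$\Theta(w)=-\sum_{j,k}w_k^{\rm t}\,C\,(\partial_kA_j)\,w_j .$$

Nonnegativity of $\Theta$ is Nakano log-concavity of $g$ [13], [14]. To bound $\Theta$ from below, set

$$u_c=\frac{C^{1/2}v_c}{\sqrt{\eta_c}},\qquad y_c=\sum_j\frac{\partial_j\eta_c}{\eta_c}\,C^{1/2}w_j,$$

and note that

$$\sum_cu_cu_c^{\rm t}=I. \tag{7}$$

Finally, let

$$\alpha=\sum_c(u_c^{\rm t}y_c)^2,\qquad \beta=\sum_c\|u_c\|^2\|y_c\|^2,$$

and let $S$ be the symmetrization of the third-order tensor $\sum_cu_c\otimes u_c\otimes y_c$. Matrices and tensors carry the Euclidean norm of their entries.

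*Lemma 1:* In a smooth model, $2\|S\|^2\le\alpha+\beta$ and $\Theta(w)\ge(5\alpha+\beta)/4$. In particular,

$$\Theta(w)\ge\tfrac32\alpha\qquad\text{and}\qquad\Theta(w)\ge\alpha+\tfrac12\|S\|^2. \tag{8}$$

*Proof:* See Appendix I. □

The proof draws part of the positivity from the determinant in (3). That a determinant factor can produce Nakano positivity is an idea of Demailly and Skoda [16] in complex geometry. Their theorem uses the first power of the determinant. Only the power $1/2$ is available here, and we rely instead on the rank-one structure of (1).

The second lemma is the argument behind [13, Th. 4], in dual form and on a bounded domain.

*Lemma 2:* In a smooth model, let $f:\bar D\to\mathbb R^N$ be smooth with $\mathbb E[Cf]=0$. Then there exist smooth $w_1,\dots,w_L:\bar D\to\mathbb R^N$ such that

$$\mathbb E[h^{\rm t}Cf]=\mathbb E\sum_j(\partial_jh)^{\rm t}Cw_j\quad\text{for all smooth }h:\bar D\to\mathbb R^N, \tag{9}$$

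$$\mathbb E\,\Theta(w)\le\mathbb E[f^{\rm t}Cf]. \tag{10}$$

*Proof:* See Appendix II. □

## IV. Lower Bounds on the Restoration Error

By (5), there exist matrices $B$ such that

$$\bar P/3\preceq B\preceq R^{-1}. \tag{11}$$

The upper end is the Wiener filter. The lower end is a quadratic penalty on the original cliques, with fixed weights $\mathbb E[1/\eta_c]/3$. It costs one image update of a HQ algorithm, and no update of the auxiliary variables.

*Theorem 2:* Let $(x,d)$ follow a convex GR prior, and let $H$, $\sigma>0$ and $a\in\mathbb R^N$ be arbitrary.

1) If $B$ satisfies (11), then for every oracle estimator $\hat x(z,d)$ and every $r\in(0,2]$,

$$\mathbb E|a^{\rm t}(\hat x-x)|^r\ \ge\ 3^{-r/2}\,\mathbb E|a^{\rm t}(\hat x_B-x)|^r. \tag{12}$$

2) For every estimator $\hat x(z)$,

$$\mathbb E|a^{\rm t}(\hat x-x)|^2\ \ge\ a^{\rm t}(Q+2R^{-1})^{-1}a\ \ge\ \tfrac12\,\mathbb E|a^{\rm t}(\hat x_{R^{-1}}-x)|^2. \tag{13}$$

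*Proof:* See Appendix IV. □

Since $a$ is arbitrary, the bounds hold for each pixel, each finite difference and each frequency. By summation, they hold for every positive semidefinite quadratic loss. The gain over the Wiener filter is thus at most 4.78 dB with the oracle, and 3.02 dB without it. For the mean $l_1$ error, which is the norm used in the experiment of [1], (12) gives the factor $\sqrt3$.

*Remark 2:* Enforcing the continuation of lines can lower the ceiling. Suppose that $M=N$, and that the cliques are partitioned into groups of size at least $\ell$, each sharing one function $\eta_c$. Then $3$ may be replaced by $1+4/(\ell+1)$ in (5), (11) and (12). This is checked at the end of Appendix III.

## V. Sharpness and Limits of Validity

### A. A Decoupled Extremal Model

Consider a signal with increments $v_1^{\rm t}x=x_1$ and $v_c^{\rm t}x=x_c-x_{c-1}$ for $2\le c\le N$. Take

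$$D=(0,\infty)^N,\qquad\eta_c=d_c,\qquad \Upsilon(d)=\tfrac12\sum_cd_c. \tag{14}$$

Up to the scale of $d$, this is the decoupled energy of [1] for $\phi=|\cdot|$. Let $H$ be the two-point blur

$$(Hx)_i=x_i+x_{i+1},\qquad 1\le i<N. \tag{15}$$

*Theorem 3:* For the prior (14), equality holds in (5). Moreover, let $H$ be given by (15), let $a$ select any sample, and let $\hat x=\mathbb E[x|z,d]$. Then, for every $r\in(0,2]$,

$$\lim_{N\to\infty}\ \lim_{\sigma\to0}\ \frac{\mathbb E|a^{\rm t}(\hat x_{R^{-1}}-x)|^r}{\mathbb E|a^{\rm t}(\hat x-x)|^r}=3^{r/2}.$$

*Proof:* By (3), the $d_c$ are independent $\chi^2$ variables with three degrees of freedom. Thus $\mathbb E[d_c]=3$ and $\mathbb E[1/d_c]=1$, whence $\bar P=\sum_cv_cv_c^{\rm t}=3R^{-1}$.

The kernel of $H$ is spanned by $e=((-1)^i)_i$. For any positive definite $B$, the matrix $W=(Q+B)^{-1}$ decreases to $ee^{\rm t}/e^{\rm t}Be$ as $\sigma\to0$. In the error

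$$\hat x_B-x=WH^{\rm t}n/\sigma^2-WBx,$$

the noise term has covariance $W-WBW\to0$. Hence $\hat x_B-x$ tends to $-e\,(e^{\rm t}Bx)/(e^{\rm t}Be)$ in $L^2$.

Let $\omega_c=(v_c^{\rm t}e)^2/(4N-3)$. These weights sum to one, and all but the first are equal. Define the arithmetic and harmonic means

$$m_+=\sum_c\omega_cd_c,\qquad m_-=\Big(\sum_c\omega_c/d_c\Big)^{-1}.$$

Given $d$, both errors in the statement are centered Gaussian. As $\sigma\to0$, their variances tend to $m_+/(4N-3)$ for the Wiener filter, and to $1/e^{\rm t}Pe=m_-/(4N-3)$ for the oracle. The inner limit is therefore $\mathbb E[m_+^{r/2}]/\mathbb E[m_-^{r/2}]$.

By the law of large numbers, $m_+\to3$ and $m_-\to1$. The moments converge because $m_-\le m_+$ and $m_+$ is bounded in $L^2$. □

### B. Neighboring Classes of Priors

The following examples show that the bound depends on both the joint convexity and the particular form of (1).

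*Example 1 (without joint convexity):* In the previous model, let the $d_c>0$ be independent with any common law of finite variance. The same proof gives the limiting mean square ratio $\mathbb E[d_c]\,\mathbb E[1/d_c]$. For a binary line process with two equally likely values $\varepsilon$ and $1$, this is unbounded as $\varepsilon\to0$.

The ratio is infinite for exponential $d_c$, although the increments then have the log-concave Laplace law. When $N=1$, the law of $x$ determines that of $C(d)$, by uniqueness of Laplace transforms. By (5), the Laplace density is therefore not the marginal of any convex GR prior. In this sense, the transfer of convexity in [1, Th. 2] fails when minimization over the auxiliary variable is replaced by integration.

*Example 2 (Geman and Yang's form [17]):* Consider the jointly convex energy $\sum_c(v_c^{\rm t}x-b_c)^2/2\varepsilon^2$, with $|b_c|<1$, the increments of Section V-A and the blur (15). The mean square error of the Wiener filter is at least $1/(3(4N-3))$ per sample.

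When $\varepsilon=\sigma=0$, the increments are uniform on $[-1,1]$. The signals consistent with the data have the form $x+\theta e$, where $\theta$ ranges over an interval of length at most

$$\tfrac12\min_{c\ge2}(1-t_c)+\tfrac12\min_{c\ge2}(1+t_c),\qquad t_c=(-1)^cv_c^{\rm t}x .$$

Any consistent estimate thus has mean square error $O(N^{-2})$ per sample. After approximating it by a bounded continuous function of $z$, the same holds for sufficiently small $\varepsilon,\sigma>0$. The gain is at least of order $N$, without any oracle.

*Example 3 (a matrix auxiliary variable):* The energy $\frac12x^{\rm t}\Sigma^{-1}x+\frac12\operatorname{tr}\Sigma$, with $\Sigma$ positive definite, is centered, HQ and jointly convex. Under its Gibbs law, $\Sigma$ is a standard Wishart matrix with $N+2$ degrees of freedom. Hence $R=(N+2)I$ and $\bar P=\mathbb E[\Sigma^{-1}]=I$. The constant in (5) becomes $N+2$.

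## VI. Conclusion

For images drawn from a convex GR prior and observed linearly in white Gaussian noise, exact knowledge of the line process is worth at most a factor of three in mean square error over a fixed quadratic penalty. The supremum of this factor is the same with and without interactions. No choice of convex potential between the auxiliary variables can therefore reproduce the unbounded gains of binary line processes.

The bound is a ceiling, and does not account for the particular figure of 5% reported in [1]. It does not address priors obtained by minimizing the energy over $d$ before exponentiating. We do not know whether the constant two in (6) and (13) is optimal, nor what replaces three for homogeneous and isotropic models on the square grid.

## APPENDIX I

## PROOF OF LEMMA 1

From the definition of $C$,

$$\partial_jC=\sum_c\frac{\partial_j\eta_c}{\eta_c^2}\,Cv_cv_c^{\rm t}C=\sum_c\frac{\partial_j\eta_c}{\eta_c}\,C^{1/2}u_cu_c^{\rm t}C^{1/2}. \tag{16}$$

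Together with (3), this gives

$$A_j=\sum_c\frac{\partial_j\eta_c}{\eta_c^2}\left(v_cv_c^{\rm t}C+\tfrac12(v_c^{\rm t}Cv_c)I\right)-(\partial_j\Upsilon)I .$$

Differentiate once more, using (16) for $\partial_kC$. With $\tilde w_j=C^{1/2}w_j$ and $E_c=u_cu_c^{\rm t}+\frac12\|u_c\|^2I$, we obtain

$$\begin{aligned}\Theta(w)={}&\sum_{j,k}(\partial_j\partial_k\Upsilon)\,\tilde w_k^{\rm t}\tilde w_j+\sum_c\sum_{j,k}\frac{-\partial_j\partial_k\eta_c}{\eta_c}\,\tilde w_k^{\rm t}E_c\tilde w_j+2\sum_cy_c^{\rm t}E_cy_c\\&-\sum_{c,c'}\left((u_c^{\rm t}u_{c'})(u_c^{\rm t}y_{c'})(u_{c'}^{\rm t}y_c)+\tfrac12(u_c^{\rm t}u_{c'})^2\,y_c^{\rm t}y_{c'}\right).\end{aligned}$$

The first two terms are nonnegative by (2), since Kronecker products of positive semidefinite matrices are positive semidefinite. The third equals $2\alpha+\beta$.

To identify the last term, recall that symmetrization is an orthogonal projection. Therefore

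$$\begin{aligned}\|S\|^2&=\sum_c\langle S,u_c\otimes u_c\otimes y_c\rangle\\&=\frac13\sum_{c,c'}\left(2(u_c^{\rm t}u_{c'})(u_c^{\rm t}y_{c'})(u_{c'}^{\rm t}y_c)+(u_c^{\rm t}u_{c'})^2\,y_c^{\rm t}y_{c'}\right).\end{aligned} \tag{17}$$

It follows that

$$\Theta(w)\ge2\alpha+\beta-\tfrac32\|S\|^2. \tag{18}$$

Let $S[u]$ be the symmetric matrix obtained by contracting one index of $S$ with $u$, and let $Y_c=\frac12(u_cy_c^{\rm t}+y_cu_c^{\rm t})$. The first line of (17) reads $\|S\|^2=\sum_c\langle S[u_c],Y_c\rangle$. By (7) and by direct expansion, respectively,

$$\sum_c\|S[u_c]\|^2=\|S\|^2,\qquad \sum_c\|Y_c\|^2=\frac{\alpha+\beta}2 .$$

The Cauchy–Schwarz inequality gives $2\|S\|^2\le\alpha+\beta$. Substituting in (18),

$$\Theta(w)\ge\frac{5\alpha+\beta}4=\alpha+\frac{\alpha+\beta}4 .$$

Both parts of (8) follow, the first because $\beta\ge\alpha$.

## APPENDIX II

## PROOF OF LEMMA 2

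The weight $g$ is smooth and uniformly positive definite, and $\int_Dgf=0$. The Lax–Milgram theorem, applied modulo constants, provides $\zeta\in H^1(D;\mathbb R^N)$ such that

$$\int_D\sum_j(\partial_jh)^{\rm t}g\,\partial_j\zeta=\int_Dh^{\rm t}gf\qquad\text{for all }h\in H^1(D;\mathbb R^N).$$

This is (9), with $w_j=\partial_j\zeta$.

Replacing $h$ by $g^{-1}h$ shows that $\zeta$ is, component by component, a weak solution of the Neumann problem

$$-\Delta\zeta=f+\sum_jA_j\partial_j\zeta\ \text{ in }D,\qquad\sum_j\nu_j\partial_j\zeta=0\ \text{ on }\partial D,$$

where $\nu$ is the outer normal. On a smooth bounded domain, a weak Neumann solution with right-hand side in $H^k$ belongs to $H^{k+2}$ [18, Ch. 5]. By induction, $\zeta$ is smooth on $\bar D$.

We have $f=-\sum_j(\partial_j+A_j)w_j$, and so

$$g\,\partial_kf=-\sum_jg(\partial_kA_j)w_j-\sum_j\partial_j(g\,\partial_kw_j).$$

Take $h=f$ in (9) and integrate by parts:

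$$\mathbb E[f^{\rm t}Cf]=\mathbb E\,\Theta(w)+\int_D\sum_{j,k}(\partial_jw_k)^{\rm t}g\,\partial_kw_j-\int_{\partial D}\sum_{j,k}\nu_j\,w_k^{\rm t}g\,\partial_kw_j .$$

The middle term is nonnegative because $\partial_jw_k=\partial_kw_j$.

On $\partial D$, the gradient of each component $\zeta^i$ is tangent. Differentiating $\nu\cdot\nabla\zeta^{i'}=0$ along $\nabla\zeta^i$ gives

$$-\sum_{j,k}\nu_j\,w_k^{\rm t}g\,\partial_kw_j=\sum_{i,i'}g_{ii'}\,\mathrm{II}(\nabla\zeta^i,\nabla\zeta^{i'}),$$

where $\mathrm{II}$ is the second fundamental form of $\partial D$. Since $D$ is convex, the right-hand side is the trace of a product of two positive semidefinite matrices. It is thus nonnegative, which proves (10).

## APPENDIX III

## PROOF OF THEOREM 1

Fix $e\in\mathbb R^N\setminus\{0\}$, and put $p=e^{\rm t}\bar Pe$ and $q=e^{\rm t}R^{-1}e$. We prove that $p\le3q$ and that

$$\big(\mathbb E[e^{\rm t}\nabla\chi(x)]\big)^2\le2q\,\mathbb E[\chi(x)^2]\qquad\text{for all }\chi\in C_c^\infty(\mathbb R^N). \tag{19}$$

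The model is assumed smooth in the first two steps.

*Step 1: mean precision.* Let $f=(P-R^{-1})e$. Then

$$\mathbb E[Cf]=0,\qquad\mathbb E[f^{\rm t}Cf]=p-q .$$

Let $w$ be given by Lemma 2, and let $y_c$, $\alpha$, $\beta$ and $S$ be the associated functions of $d$. Since $\partial_jf=-\sum_cv_c(v_c^{\rm t}e)\,\partial_j\eta_c/\eta_c^2$, identity (9) with $h=f$ yields

$$p-q=-\mathbb E\sum_c\frac{v_c^{\rm t}e}{\sqrt{\eta_c}}\;u_c^{\rm t}y_c\le\sqrt{p\,\mathbb E\alpha}. \tag{20}$$

By (8) and (10), $\mathbb E\alpha\le\frac23(p-q)$. Hence $p-q\le\frac23p$, that is, $p\le3q$.

The second part of (8), together with (10) and (20), also gives

$$\tfrac12\,\mathbb E\|S\|^2\le p-q-\frac{(p-q)^2}p=q\Big(1-\frac qp\Big)\le\frac{2q}3. \tag{21}$$

*Step 2: Fisher information.* The vector $\xi=C^{-1/2}x$ is standard Gaussian and independent of $d$. Define

$$Z_0=e^{\rm t}R^{-1}x,\qquad Z_1=f^{\rm t}x,\qquad Z_3=\frac12\sum_{i,j,k}S_{ijk}\,(\xi_i\xi_j\xi_k-3\delta_{ij}\xi_k).$$

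Given $d$, $Z_3$ is a Hermite polynomial of degree three, with second moment $\frac64\|S\|^2$. It is therefore orthogonal to $Z_0$ and $Z_1$. The latter two are orthogonal because $\mathbb E[Cf]=0$. By Step 1,

$$\mathbb EZ_0^2=q,\qquad\mathbb EZ_1^2=p-q\le2q,\qquad\mathbb EZ_3^2=\tfrac32\mathbb E\|S\|^2\le2q .$$

We claim that $\mathbb E[\chi(x)Z_1]=\mathbb E[\chi(x)Z_3]$. Let $h(d)=\mathbb E[\nabla\chi(x)|d]$, which is smooth on $\bar D$. Gaussian integration by parts and (9) give

$$\mathbb E[\chi Z_1]=\mathbb E[h^{\rm t}Cf]=\mathbb E\sum_j(\partial_jh)^{\rm t}Cw_j .$$

For $\kappa\in C_c^\infty(\mathbb R^N)$, Price's formula [19] states that

$$\partial_j\mathbb E[\kappa(x)|d]=\tfrac12\mathbb E\left[\operatorname{tr}\left(\partial_jC\,\nabla^2\kappa(x)\right)\,\middle|\,d\right].$$

Apply it to the components of $\nabla\chi$, and use (16). With $\tilde\chi(\xi)=\chi(C^{1/2}\xi)$, this gives

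$$\sum_j(\partial_jh)^{\rm t}Cw_j=\frac12\Big\langle\mathbb E[\nabla^3\tilde\chi(\xi)|d],\ \sum_cu_c\otimes u_c\otimes y_c\Big\rangle=\frac12\left\langle\mathbb E[\nabla^3\tilde\chi(\xi)|d],S\right\rangle .$$

After three Gaussian integrations by parts, the last expression equals $\mathbb E[\chi Z_3|d]$. This proves the claim.

Consequently,

$$\mathbb E[e^{\rm t}\nabla\chi]=\mathbb E[\chi\,e^{\rm t}Px]=\mathbb E[\chi(Z_0+Z_1)]=\mathbb E\Big[\chi\Big(Z_0+\frac{Z_1+Z_3}2\Big)\Big].$$

The factor multiplying $\chi$ has second moment at most $q+(2q+2q)/4=2q$, and (19) follows.

*Step 3: removal of smoothness.* Choose an increasing sequence of smooth bounded convex open sets $D_m$, with $\bar D_m\subset D$ and union $D$. Mollification preserves positivity, concavity and convexity, and approximates $\eta_c$ and $\Upsilon$ uniformly on $\bar D_m$. The corresponding $\mu$, $P$ and $C$ also converge uniformly. Hence $p\le3q$ and (19) hold for the original law conditioned on $d\in D_m$.

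Now let $m\to\infty$. The integrals of $\mu$, $\mu P$ and $\mu C$ over $D_m$ increase to those over $D$, and expectations of bounded functions of $x$ converge. This proves (5) and (19) in general.

Finally, $\bar P$ is finite, so $s(x)$ is square integrable and $\mathbb E[e^{\rm t}\nabla\chi]=\mathbb E[\chi\,e^{\rm t}s(x)]$. Since $C_c^\infty$ is dense in $L^2$ of the law of $x$, (19) gives $e^{\rm t}Fe\le2q$, which is (6).

*The case of Remark 2.* When $M=N$, the $u_c$ are orthonormal by (7). Since $y_c$ is constant within each group, $\beta\ge\ell\alpha$. Lemma 1 then gives $\Theta\ge(5+\ell)\alpha/4$, and Step 1 yields $p\le q(5+\ell)/(1+\ell)$. Step 3 and the proof of (12) apply with this constant in place of three.

## APPENDIX IV

## PROOF OF THEOREM 2

We may assume that $a\ne0$. Given $(z,d)$, the image is Gaussian, with covariance $(Q+P)^{-1}$ and mean $m=(Q+P)^{-1}H^{\rm t}z/\sigma^2$.

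*Part 1).* Let $\gamma_r$ be the $r$th absolute moment of a standard Gaussian variable. Shifting a centered Gaussian variable cannot decrease its absolute moments, so

$$\mathbb E|a^{\rm t}(\hat x-x)|^r\ge\gamma_r\,\mathbb E\big[(a^{\rm t}(Q+P)^{-1}a)^{r/2}\big].$$

Put $e=(Q+\bar P)^{-1}a$ and $\rho=a^{\rm t}e$. By the Cauchy–Schwarz inequality,

$$a^{\rm t}(Q+P)^{-1}a\ge\frac{\rho^2}{e^{\rm t}(Q+P)e},$$

and the denominator has mean $\rho$. Jensen's inequality for $t\mapsto t^{-r/2}$ gives

$$\mathbb E|a^{\rm t}(\hat x-x)|^r\ge\gamma_r\,\rho^{r/2}. \tag{22}$$

On the other hand, $\hat x_B-x=(Q+B)^{-1}(H^{\rm t}n/\sigma^2-Bx)$. By the two inequalities in (11), its covariance satisfies

$$(Q+B)^{-1}(Q+BRB)(Q+B)^{-1}\preceq(Q+B)^{-1}\preceq3(Q+\bar P)^{-1}.$$

Given $d$, the error $a^{\rm t}(\hat x_B-x)$ is thus centered Gaussian, with a variance whose mean is at most $3\rho$. Since $t\mapsto t^{r/2}$ is concave,

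$$\mathbb E|a^{\rm t}(\hat x_B-x)|^r\le\gamma_r(3\rho)^{r/2}.$$

With (22), this proves (12).

*Part 2).* We follow the argument of Van Trees [20]. Assume that $\delta=a^{\rm t}(x-\hat x(z))$ is square integrable, since otherwise there is nothing to prove. Now put $e=(Q+2R^{-1})^{-1}a$ and

$$\lambda=e^{\rm t}(Q+P)(x-m)=e^{\rm t}(Px-H^{\rm t}n/\sigma^2).$$

This variable is square integrable by (5). Conditioning on $(z,d)$ shows that $\mathbb E[\lambda\delta]=a^{\rm t}e$.

Because $\delta$ depends only on $(x,n)$, we may replace $\lambda$ by

$$\mathbb E[\lambda|x,n]=e^{\rm t}\left(s(x)-H^{\rm t}n/\sigma^2\right).$$

Its second moment is $e^{\rm t}(F+Q)e$, which is at most $a^{\rm t}e$ by (6). The Cauchy–Schwarz inequality yields $\mathbb E\delta^2\ge a^{\rm t}e$, the first inequality of (13). The second holds because the error covariance of the Wiener filter is $(Q+R^{-1})^{-1}\preceq2(Q+2R^{-1})^{-1}$.

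## REFERENCES

[1] J. Idier, "Convex half-quadratic criteria and interacting auxiliary variables for image restoration," *IEEE Trans. Image Processing*, vol. 10, pp. 1001–1009, 2001.

[2] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 367–383, 1992.

[3] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-6, pp. 721–741, 1984.

[4] F. C. Jeng and J. W. Woods, "Compound Gauss–Markov random fields for image estimation," *IEEE Trans. Signal Processing*, vol. 39, pp. 683–697, 1991.

[5] C. A. Micchelli, J. M. Morales, and M. Pontil, "Regularizers for structured sparsity," *Adv. Comput. Math.*, vol. 38, pp. 455–489, 2013.

[6] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski, "Optimization with sparsity-inducing penalties," *Found. Trends Mach. Learn.*, vol. 4, pp. 1–106, 2012.

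[7] A. Boccuto, I. Gerace, and F. Martinelli, "Half-quadratic image restoration with a non-parallelism constraint," *J. Math. Imag. Vis.*, vol. 59, 2017.

[8] R. Gribonval, V. Cevher, and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inform. Theory*, vol. 58, pp. 5016–5034, 2012.

[9] Q. Guan, "A note on Bourgain's slicing problem," arXiv:2412.09075, 2024.

[10] A. Eskenazis and L. Gavalakis, "On the entropy and information of Gaussian mixtures," arXiv:2308.15997, 2023.

[11] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, pp. 89–152, 1965.

[12] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

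[13] D. Cordero-Erausquin, "On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities," arXiv:1801.04862, 2018.

[14] H. Raufi, "Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem," arXiv:1311.7343, 2013.

[15] C. Borell, "Complements of Lyapunov's inequality," *Math. Ann.*, vol. 205, pp. 323–331, 1973.

[16] J.-P. Demailly and H. Skoda, "Relations entre les notions de positivités de P. A. Griffiths et de S. Nakano pour les fibrés vectoriels," in *Lecture Notes in Mathematics*, vol. 822. Berlin: Springer, 1980.

[17] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Processing*, vol. 4, pp. 932–946, 1995.

[18] M. E. Taylor, *Partial Differential Equations I: Basic Theory*. New York: Springer, 1996.

[19] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inform. Theory*, vol. 4, pp. 69–72, 1958.

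[20] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. New York: Wiley, 1968.
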